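# Random point sets are asymptotically optimal for Vapnik–Chervonenkis classes of large index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point sets of small discrepancy with respect to a Vapnik–Chervonenkis class are usually obtained from inequalities for empirical processes. We ask whether this step loses anything, even a constant factor. We prove that, in the worst case over all classes of index $d\to\infty$, the best $n$-point set and a random one have asymptotically equal discrepancy if and only if $\log n=o(d)$. Consequently the inverse of the discrepancy is asymptotic to $\kappa^2d\varepsilon^{-2}$ when $\varepsilon\to0$ subexponentially in $d$. Here $\kappa$ is the best constant in the Vapnik–Chervonenkis inequality for white noise, and we show that $\kappa>1.09$.

## 1. Introduction and statement of results

Let $(\mathbb X,\mathcal X,\mathbb P)$ be a probability space, and let $\xi_1,\xi_2,\dots$ be independent with distribution $\mathbb P$. The empirical process is
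$$
\alpha_n(f)=n^{-1/2}\sum_{i=1}^n\big(f(\xi_i)-\mathbb P(f)\big),
$$
and we write $\alpha_n(C)=\alpha_n(\mathbf 1_C)$. For a class $\mathcal C\subset\mathcal X$, always assumed non-empty and countable, put
$$
Z_n(\mathcal C)=\sqrt n\,\sup_{C\in\mathcal C}|\alpha_n(C)|.
$$
The *index* (or VC dimension) of $\mathcal C$ is the largest size of a set $A$ all of whose subsets have the form $A\cap C$ with $C\in\mathcal C$. The *discrepancy* of a signed measure $\nu$ is
$$
D^{(\mathcal C,\mathbb P)}(\nu)=\sup_{C\in\mathcal C}|\nu(C)-\mathbb P(C)|.
$$
The discrepancy of points $x_1,\dots,x_n$ is that of $n^{-1}\sum_i\delta_{x_i}$. More generally, we call $\nu=\sum_{i=1}^nw_i\delta_{x_i}$ an *$n$-point rule* if the $w_i$ are real numbers with sum $1$.

By results of Talagrand [24] and Haussler [11], a random sample has discrepancy $O(\sqrt{d/n})$ for every class of index $d$. Heinrich, Novak, Wasilkowski and Woźniakowski [12] concluded that $O(d\varepsilon^{-2})$ points suffice for discrepancy $\varepsilon$. Improving on [2], Aistleitner [1] proved an explicit inequality for $Z_n$ and deduced that
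$$
2576\,d\,(1+\varepsilon)\,\varepsilon^{-2}\tag{1}
$$
points suffice.

A constant found in this way can be too large for two reasons. The inequality for $Z_n$ may be wasteful, or carefully chosen points may be better than random ones. This paper concerns the second possibility: *would the best possible inequality for empirical processes give the best possible constant in* (1)? We have not found this question in the literature.

To make it precise, define
$$
\begin{aligned}
D^{\rm ran}(n,d)&=\sup\ n^{-1}\,\mathbb E Z_n(\mathcal C),\\
D^{\rm opt}(n,d)&=\sup\ \inf_{x_1,\dots,x_n}D^{(\mathcal C,\mathbb P)}\Big(n^{-1}\sum_i\delta_{x_i}\Big),\\
D^{\rm lin}(n,d)&=\sup\ \inf\big\{D^{(\mathcal C,\mathbb P)}(\nu):\nu\text{ is an }n\text{-point rule}\big\}.
\end{aligned}
$$
Each supremum runs over all probability spaces and all classes of index at most $d$. Clearly $D^{\rm lin}\le D^{\rm opt}\le D^{\rm ran}\le1$.

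**Theorem 1.** *Let $d\to\infty$, and let $n$ depend on $d$.*

*(a) If $\log n=o(d)$, then*
$$
D^{\rm lin}(n,d)\sim D^{\rm opt}(n,d)\sim D^{\rm ran}(n,d).
$$

*(b) For every $\beta>0$ there is a number $\theta(\beta)<1$ such that $\log n\ge\beta d$ implies*
$$
\limsup\frac{D^{\rm opt}(n,d)}{D^{\rm ran}(n,d)}\le\theta(\beta).
$$
*Moreover, $\theta(\beta)\to0$ as $\beta\to\infty$.*

*In particular, $D^{\rm opt}(n,d)\sim D^{\rm ran}(n,d)$ if and only if $\log n=o(d)$.*

For fixed $d$ it is known that random points are far from optimal, since $D^{\rm opt}(n,d)=O_d(n^{-1/2-1/(2d)})$; see [16, 15], and [17] for classes of functions. For systems of $2^d$ sets, Spencer's theorem [23] and the usual lower bounds from random set systems indicate that the order $\sqrt{d/n}$ persists until $n$ is exponential in $d$. These results hold up to constant factors, so they give neither (a), nor (b) for small $\beta$. The closest analogue of (a) that we know concerns $\varepsilon$-nets. Komlós, Pach and Woeginger [14] showed that their worst-case size, divided by $\varepsilon^{-1}\log\varepsilon^{-1}$, lies asymptotically between $d-2$ and $d$, the upper bound coming from random sampling. They estimate the two sides separately, whereas we compare them without computing either.

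Our second result identifies the common asymptotics. Let $W$ be white noise on $(\mathbb X,\mathcal X,\mathbb P)$, that is, the centered Gaussian process with $\mathbb E\,W(f)W(g)=\mathbb P(fg)$. Let $\kappa$ be the smallest number such that
$$
\mathbb E\sup_{C\in\mathcal C}W(\mathbf 1_C)\le\kappa\sqrt d\tag{2}
$$
for every $d\ge1$, every probability space and every class of index at most $d$.

**Theorem 2.** *If $d\to\infty$ and $n/d\to\infty$, then $D^{\rm ran}(n,d)\sim\kappa\sqrt{d/n}$. Furthermore,*
$$
\kappa\ge\frac{2\sqrt2+\pi+2\log(1+\sqrt2)}{4\sqrt\pi}=1.0906\ldots
$$

## 2. Consequences for information-based complexity: the inverse of the discrepancy

A point set of discrepancy at most $\varepsilon$ is a quasi-Monte Carlo rule which integrates every $\mathbf 1_C$, $C\in\mathcal C$, with error at most $\varepsilon$. Its cost is the number of points. Let $n^*(\varepsilon,d)$ be the least $n$ such that every class of index at most $d$, on every probability space, admits such a set with at most $n$ points. Thus (1) is an upper bound for $n^*(\varepsilon,d)$.

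**Theorem 3.** *Let $d\to\infty$ and $\varepsilon\to0$. Then $n^*(\varepsilon,d)\le(\kappa^2+o(1))\,d\varepsilon^{-2}$, and*
$$
n^*(\varepsilon,d)\sim\kappa^2\,\frac d{\varepsilon^2}
\qquad\text{if and only if}\qquad \log(1/\varepsilon)=o(d).
$$

*Remark 1:* Theorem 3 reverses the usual implication. Suppose that (1) is proved, by any method, with a constant $c$ in place of $2576$. Then (2) holds with $\sqrt c$ in place of $\kappa$ for every $d$, small values included. In particular $c>1.189$, and $d\varepsilon^{-2}$ points do not always suffice.

*Remark 2:* We do not determine the numerical value of $\kappa$. By Theorem 2, any explicit bound for $\mathbb EZ_n$ bounds it from above; for instance, [3] gives $\kappa\le10\sqrt5$.

*Remark 3:* Theorems 1(a) and 2 remain valid, with the same $\kappa$, for VC subgraph classes of $[0,1]$-valued functions. Indeed, for fixed $t$ the sets $\{f\ge t\}$ form a class of index at most $d$. Integrating over $t$ shows that the expected error of random points is at most $D^{\rm ran}(n,d)$. Indicator functions give the lower bounds.

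*Remark 4:* The hard classes in Theorem 1(a) are constructed at random and depend on $n$. We make no claim of optimality for a prescribed class, such as the anchored boxes. For that problem see [9] and [22, Open Problem 10].

From now on $K$ denotes a positive absolute constant which may change from line to line, and $\ell(r)=\log(e/r)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb P)$. We write
$$
T(\mathcal C)=\{\pm(\mathbf 1_C-\mathbb P(C)):C\in\mathcal C\}.
$$

## 3. Entropy bounds and the Crisanti–Sommers formula

We use Sauer's lemma, the inequalities of Hoeffding and Efron–Stein, Gaussian concentration and Dudley's entropy bound in their standard forms; see [5, 15]. In the next lemma, (i) follows from [11]. Part (ii) follows from (i) and [10, Proposition 2.1]; see also [1, Lemma 4].

**Lemma 1.** *Let $\mathcal C$ have index at most $d$, and let $0<r\le1$.*

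*(i) A subclass whose indicator functions are $r$-separated in $L^2(\mathbb P)$ has at most $\exp(Kd\,\ell(r))$ elements.*

*(ii) If $\mathbb P(C)\le r^2$ for all $C\in\mathcal C$, then $\mathbb EZ_n(\mathcal C)\le K\big(r\sqrt{dn\,\ell(r)}+d\,\ell(r)\big)$.*

By (i) and Dudley's bound, $\kappa$ is finite. The class $\{\emptyset,\mathbb X\}$ shows that $\kappa>0$. Part (ii) with $r=1$, together with $Z_n\le n$, gives
$$
\mathbb EZ_n(\mathcal C)\le K\sqrt{dn}.\tag{3}
$$

The following result of Chen and Sen [7] is needed only for the numerical bound in Theorem 2. See [13, Theorem 2.1] for the version with a linear term.

**Lemma 2.** *Let $\zeta$ be a polynomial with non-negative coefficients and $\zeta(0)=0$. Let $Y$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\zeta(u\cdot v)$. Then*
$$
\lim_{d\to\infty}\frac{\mathbb E\max_uY(u)}{\sqrt d}
=\inf_\chi\ \frac12\left(\zeta'(0)\chi(0)+\int_0^1\Big(\zeta''(t)\chi(t)+\frac1{\chi(t)}\Big)dt\right),
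$$
*where $\chi$ runs over the continuous, positive, non-increasing, concave functions on $[0,1]$.*

## 4. The expected supremum for classes of large index

We begin with a reduction to finite classes and a Gaussian approximation.

**Lemma 3.** *Let $\mathcal C$ have index at most $d\le n$. There are a subclass $\mathcal C_1$ with $\log|\mathcal C_1|\le Kd\log(en/d)$ and a map $C\mapsto C^*$ from $\mathcal C$ to $\mathcal C_1$ such that $\mathbb P(C\triangle C^*)\le d/n$ and*
$$
\mathbb E\sup_{C\in\mathcal C}|\alpha_n(C)-\alpha_n(C^*)|\le Kn^{-1/2}d\log(en/d).
$$

*Proof.* Take a maximal $r$-separated subclass with $r=\sqrt{d/n}$. By Sauer's lemma, the differences of two members of $\mathcal C$ form a class of index at most $Kd$. Apply Lemma 1(ii) to the sets $C\setminus C^*$ and $C^*\setminus C$. ∎

The next proof is Lindeberg's method with a smoothed maximum, as in [6, 8].

**Lemma 4.** *Let $f_1,\dots,f_m$ be centered functions bounded by $1$, where $2\le m\le e^n$, and let $b_1,\dots,b_m$ be real. Then*
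$$
\Big|\mathbb E\max_l\big(\alpha_n(f_l)+b_l\big)-\mathbb E\max_l\big(W(f_l)+b_l\big)\Big|\le Kn^{-1/6}(\log m)^{2/3}.
$$

*Proof.* Put $\lambda=(n^{-1}\log m)^{1/3}\le1$ and
$$
F(y)=\lambda^{-1}\log\sum_l\exp\big(\lambda(y_l+\sqrt n\,b_l)\big),\qquad y\in\mathbb R^m.
$$
This differs from $\max_l(y_l+\sqrt n\,b_l)$ by at most $\lambda^{-1}\log m$. In the sum of the $n$ vectors $(f_l(\xi_i))_l$, we replace the summands one at a time by independent copies of $(W(f_l))_l$.

Let $V$ be either version of the current summand, and condition on the sum $y$ of the others. Then $F(y+V)-F(y)=\psi(\lambda)/\lambda$, where
$$
\psi(s)=\log\sum_lp_le^{sV_l}
$$
and the probability vector $(p_l)$ depends only on $y$. The expectations of $\psi'(0)$ and $\psi''(0)$ are the same for both versions of $V$. Moreover, $\psi'''(s)$ is the third central moment of $(V_l)$ under the weights $p_le^{sV_l-\psi(s)}$. With $\bar V=\sum_lp_lV_l$ we have $\psi(s)\ge s\bar V$, and hence
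$$
|\psi'''(s)|\le8\sum_lp_l|V_l|^3e^{|V_l|+|\bar V|},\qquad0\le s\le1.
$$
The right-hand side has expectation at most $K$, because $V_l$ and $\bar V$ are either bounded by $1$ or centered Gaussian with variance at most $1$. By Taylor's formula each replacement costs at most $K\lambda^2$. The total error is at most $Kn\lambda^2+2\lambda^{-1}\log m$, and we divide by $\sqrt n$. ∎

For a finite class $\mathcal C$ of index at most $d$, the two variables $\max_C(\pm W(\mathbf 1_C))$ have mean at most $\kappa\sqrt d$ and variance at most $1$. Centering the indicators costs at most $\mathbb E|W(1)|\le1$. Therefore
$$
\mathbb E\max_{f\in T(\mathcal C)}W(f)\le\kappa\sqrt d+3.\tag{4}
$$
When $n/d$ is large, Lemmas 3 and 4 now give
$$
\sqrt n\,D^{\rm ran}(n,d)\le\kappa\sqrt d+3+Kn^{-1/6}\big(d\log(en/d)\big)^{2/3}+Kn^{-1/2}d\log(en/d).
$$
It follows that
$$
D^{\rm ran}(n,d)\le(\kappa+o(1))\sqrt{d/n}\qquad\text{if }d\to\infty\text{ and }n/d\to\infty.\tag{5}
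$$

Next we show that $D^{\rm ran}$ is almost attained by the familiar construction of disjoint copies of one fixed class. For a class $\mathcal B$ on a probability space $(\mathbb Y,\mathbb Q)$, let $\mathcal B^k$ consist of all sets
$$
\bigcup_{i=1}^k\{i\}\times B_i,\qquad B_1,\dots,B_k\in\mathcal B.
$$
The space $\{1,\dots,k\}\times\mathbb Y$ carries the product of the uniform distribution and $\mathbb Q$.

**Lemma 5.** *Let $d\to\infty$ and $n/d\to s\in[1,\infty]$, and fix $0<\eta<1$. There are an integer $j\ge1$ and a finite class $\mathcal B$ of index at most $j$, both independent of $d$, such that for $k=\lfloor(1-\eta)d/j\rfloor$ we have $\mathbb EZ_n(\mathcal B^k)\to\infty$ and*
$$
\liminf\frac{\mathbb EZ_n(\mathcal B^k)}{nD^{\rm ran}(n,d)}\ge(1-\eta)^2.
$$
*If $s=\infty$, then also $\liminf\mathbb EZ_n(\mathcal B^k)/\sqrt{dn}\ge(1-\eta)^2\kappa$.*

*Proof.* Let $(N_t)$ be a Poisson process of rate one, independent of the sample, and put
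$$
a_{\mathcal C}(t)=\mathbb E\sup_{C\in\mathcal C}\Big(\sum_{i\le N_t}\mathbf 1_C(\xi_i)-t\,\mathbb P(C)\Big).
$$
This function vanishes at $0$ and is non-decreasing by Jensen's inequality. It is $1$-Lipschitz, since each new point raises the supremum by at most $1$. Let $a(t,d)$ be the supremum of $a_{\mathcal C}(t)$ over all spaces and all classes of index at most $d$. By monotone convergence, finite classes suffice here.

Let $Z_n^+$ be defined like $Z_n$, but without the absolute value. Then $|\mathbb EZ_n^+(\mathcal C)-a_{\mathcal C}(n)|\le\mathbb E|N_n-n|\le\sqrt n$. Also, $Z_n$ is the larger of the values of $Z_n^+$ for $\mathcal C$ and for the class of complements. Each of these has variance at most $n/4$ by the Efron–Stein inequality. Hence
$$
nD^{\rm ran}(n,d)\le a(n,d)+2\sqrt n.\tag{6}
$$
A Poisson sample splits into Poisson samples on the $k$ copies, so $a_{\mathcal B^k}(n)=k\,a_{\mathcal B}(n/k)$. Thus
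$$
\mathbb EZ_n(\mathcal B^k)\ge k\,a_{\mathcal B}(n/k)-\sqrt n.\tag{7}
$$

Suppose that $s<\infty$, and put $\gamma=\sup_{j\ge1}a(sj,j)/j\in(0,s]$. By (6),
$$
nD^{\rm ran}(n,d)\le a(sd,d)+|n-sd|+2\sqrt n\le(\gamma+o(1))d.
$$
Choose $j$ and $\mathcal B$ with $a_{\mathcal B}(sj)\ge(1-\eta)\gamma j$. Eventually $n/k\ge sj$, so the right-hand side of (7) is at least $((1-\eta)^2\gamma-o(1))d$.

If $s=\infty$, choose $j$ and $\mathcal B$ with $\mathbb E\max_BW(\mathbf 1_B)\ge(1-\eta)\kappa\sqrt j$. By the central limit theorem and the boundedness of second moments, $a_{\mathcal B}(t)/\sqrt t$ converges to this expectation as $t\to\infty$. So the right-hand side of (7) is at least $((1-\eta)^{3/2}\kappa-o(1))\sqrt{dn}$. Together with (5), this completes the proof. ∎

## 5. Classes for which no point set beats a random one

We shall combine many randomly placed copies of $\mathcal B^k$, so that every point set looks random to some copy. In general, even the union of two classes can have twice their index, which would destroy the constant. The next lemma shows that this does not happen for $\mathcal B^k$. Slightly above its index, this class realizes only an exponentially small fraction of all patterns.

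**Lemma 6.** *For every $j\ge1$ there is a $\rho\in(0,1)$ with the following property. If $\mathcal B$ has index at most $j$, then for any points $z_1,\dots,z_u$, not necessarily distinct,*
$$
\big|\{(\mathbf 1_A(z_1),\dots,\mathbf 1_A(z_u)):A\in\mathcal B^k\}\big|\le2^u\rho^{\,u-jk}.
$$
*In particular, $\mathcal B^k$ has index at most $jk$.*

*Proof.* Put
$$
\rho=\sup_{v>j}\Big(2^{-v}\sum_{i\le j}\binom vi\Big)^{1/(v-j)}.
$$
Every term is less than $1$ and the terms tend to $1/2$, so $\rho<1$. By Sauer's lemma, a copy of $\mathbb Y$ containing $v>j$ of the points contributes at most $2^v\rho^{v-j}$ patterns. For $v\le j$ the same bound is trivial. Multiply over the $k$ copies. ∎

**Lemma 7.** *Let $\mathcal A$ be a finite class on a probability space $(\Omega,\mathbb Q)$. Let $n\ge2$ and $M=27n^6$, and let $\mathbb P$ be uniform on $\mathbb X=\{1,\dots,n^2\}$. There are maps $\phi_1,\dots,\phi_M:\mathbb X\to\Omega$ such that the class $\mathcal C$ consisting of all singletons and all sets $\phi_m^{-1}(A)$, with $m\le M$ and $A\in\mathcal A$, satisfies*
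$$
D^{(\mathcal C,\mathbb P)}(\nu)\ge\frac{\mathbb EZ_n(\mathcal A)-3}{n}
$$
*for every $n$-point rule $\nu$.*

*Proof.* Write $z=\mathbb EZ_n(\mathcal A)\le n$. If $|\nu(\{x\})|>2$ for some $x$, then the singleton $\{x\}$ gives discrepancy greater than $1$. Let $\mathcal R$ be the set of the remaining rules. Adding zero weights if necessary, we write each of them as $\sum_{i=1}^nw_i\delta_{x_i}$ with distinct $x_i$ and $|w_i|\le2$.

For $\phi:\mathbb X\to\Omega$ and $\nu\in\mathcal R$, put
$$
F(\phi,\nu)=\max_{A\in\mathcal A}\Big|\sum_{x\in\mathbb X}\big(\nu(\{x\})-n^{-2}\big)\big(\mathbf 1_A(\phi(x))-\mathbb Q(A)\big)\Big|.
$$
Since $\nu$ has mass $1$, this is the discrepancy of $\nu$ with respect to the sets $\phi^{-1}(A)$. It lies in $[0,3n]$ and is $1$-Lipschitz in $\nu$ for the $\ell^1$-norm.

Let the values of $\phi$ be independent with distribution $\mathbb Q$. Conditioning on $\phi(x_1),\dots,\phi(x_n)$ and using Jensen's inequality, we get
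$$
\mathbb EF(\phi,\nu)\ge\mathbb E\max_{A\in\mathcal A}\Big|\sum_{i=1}^n(w_i-n^{-2})\big(\mathbf 1_A(\phi(x_i))-\mathbb Q(A)\big)\Big|.
$$
The right-hand side is a convex, permutation-invariant function of $(w_i)$. On the hyperplane $\sum w_i=1$ it is therefore smallest at $w_i=1/n$. Thus
$$
\mathbb EF(\phi,\nu)\ge(n^{-1}-n^{-2})z\ge(z-1)/n.
$$

For each choice of $x_1,\dots,x_n$, cut $[-2,2]^n$ into cubes of side $n^{-2}$. Select one weight vector of sum $1$ from every cube which contains one. This gives a $1/n$-net in $\mathcal R$ with at most $n^{2n}(4n^2)^n\le n^{6n}$ elements.

Take independent copies $\phi_1,\dots,\phi_M$ of $\phi$, and put $\bar F(\nu)=M^{-1}\sum_mF(\phi_m,\nu)$. For fixed $\nu$, Hoeffding's inequality gives
$$
\Pr\Big(\bar F(\nu)<\frac{z-2}n\Big)\le\exp\Big(-\frac{2M}{9n^4}\Big)=e^{-6n^2}<n^{-6n}.
$$
So for some choice of the maps, $\bar F\ge(z-2)/n$ on the whole net, and hence $\bar F\ge(z-3)/n$ on $\mathcal R$. Finally, $D^{(\mathcal C,\mathbb P)}(\nu)\ge\bar F(\nu)$. ∎

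## 6. Improving an exponentially large random sample

For Theorem 1(b) we draw almost all points from $\mathbb P$. The others come from a distribution which cancels part of the observed error. A different way of repairing a random sample by means of few points appears in [21].

The gain comes from the following lemma. Related bounds for convex hulls are given in [4], and projections onto dilates of a convex set are used to study its Gaussian width in [19]. What we need is a bound relative to the width itself, with leading factor one.

**Lemma 8.** *Let $T=-T$ be a set of $m\ge1$ points in a Euclidean space, let $G$ be a standard Gaussian vector, and put $\omega=\mathbb E\max_{f\in T}\langle G,f\rangle$. For $\tau\ge1$, let $h$ be the point of $\tau\operatorname{conv}T$ nearest to $G$. Then*
$$
\mathbb E\max_{f\in T}\langle G-h,f\rangle\le(\omega+1)\,\tau^{-b},\qquad b=\frac1{8\log(4m)}.
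$$

*Proof.* Put
$$
\Psi(\tau)=\mathbb E\max_{g\in\operatorname{conv}T}\Big(\langle G,g\rangle-\frac\tau2\|g\|^2\Big).
$$
The unique maximizer is $g=h/\tau$, so $\Psi'(\tau)=-\mathbb E\|h\|^2/(2\tau^2)$. The first-order condition gives
$$
\langle G-h,f\rangle\le\langle G,g\rangle-\tau\|g\|^2,\qquad f\in T.
$$
It therefore suffices to show that $\Psi(\tau)\le(\omega+1)\tau^{-b}$.

Let $L$ be the dimension of the face of $\tau\operatorname{conv}T$ which contains $h$ in its relative interior. The map $G\mapsto h$ is Lipschitz. Near almost every point it is the orthogonal projection onto the affine hull of this face, so its divergence is $L$. Gaussian integration by parts, as in [18], gives
$$
\mu:=\mathbb EL=\mathbb E\langle G,h\rangle\ge\tau\Psi(\tau).\tag{8}
$$

By Carathéodory's theorem, $h$ lies in the span of an $(L+1)$-tuple of elements of $T$. Take the first such tuple in some fixed order, and let $\Pi$ be the orthogonal projection onto its span. A fixed orthogonal projection $\Pi_0$ of rank at most $i$ satisfies $\mathbb E\exp(\|\Pi_0G\|^2/4)\le2^{i/2}$. Summing over all tuples, we obtain
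$$
\mathbb E\exp\Big(\frac{\|\Pi G\|^2}4-(L+1)\log(4m)\Big)\le\sum_{i\ge1}m^i\,2^{i/2}(4m)^{-i}<1.
$$
By Jensen's inequality, $\mathbb E\|\Pi G\|^2\le(\mu+1)/(2b)$. Since $\langle G,h\rangle=\langle\Pi G,h\rangle$, the Cauchy–Schwarz inequality and (8) yield
$$
\mathbb E\|h\|^2\ge\frac{2b\mu^2}{\mu+1}\ge2b(\mu-1)\ge2b\big(\tau\Psi(\tau)-1\big).
$$
Hence $\Psi'\le-b\Psi/\tau+b/\tau^2$, that is, $(\tau^b\Psi)'\le b\tau^{b-2}$. Integrating from $1$ gives $\tau^b\Psi(\tau)\le\Psi(1)+b/(1-b)\le\omega+1$. ∎

**Proposition 1.** *Fix $\beta>0$ and $0<r\le1$. If $d\to\infty$ and $\log n\ge\beta d$, then*
$$
\limsup\sqrt{n/d}\ D^{\rm opt}(n,d)\le\Gamma(\beta,r):=\kappa\exp\Big(-\frac\beta{K\ell(r)}\Big)+Kr\sqrt{\ell(r)}.
$$

*Proof.* Let $\mathcal C$ have index at most $d$, and write $\Gamma=\Gamma(\beta,r)$. All estimates below are uniform in $\mathcal C$ and $\mathbb P$, and $d$ is assumed large. Put
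$$
n_2=\lceil n^{3/4}\rceil,\qquad n_1=n-n_2,\qquad q=\lceil n^{1/5}\rceil.
$$
Take $\mathcal C_1$ from Lemma 3, applied with $n_1$, and let $T_1=T(\mathcal C_1)$. Since $d\le\beta^{-1}\log n$, we have $\log|T_1|=O(\log^2n)$.

We regard the span $H$ of $T_1$ as a subspace of $L^2(\mathbb P)$. As $T_1$ is finite, $\alpha_{n_1}$ is almost surely a well-defined linear functional on $H$. For any linear functional $\Lambda$ on $H$, put
$$
\Phi(\Lambda)=\max_{g\in\operatorname{conv}T_1}\Big(\Lambda(g)-\frac q2\|g\|^2\Big).
$$

*Step 1: white noise.* Write $W(f)=\langle G,f\rangle$, with $G$ standard Gaussian in $H$. Let $\mathcal C_0$ be a maximal $r$-separated subclass of $\mathcal C_1$, and let $T_0=T(\mathcal C_0)$. Then $\log(4|T_0|)\le Kd\,\ell(r)$. For every $f\in T_1$, choose $f_0\in T_0$ with $\|f-f_0\|\le r$.

Apply Lemma 8 to $T_0$ with $\tau=\sqrt q$, so that $\log\tau\ge\beta d/10$. Together with (4), it gives
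$$
\mathbb E\max_{f\in T_0}\langle G-h,f\rangle\le(\kappa\sqrt d+4)\exp\Big(-\frac\beta{K\ell(r)}\Big).\tag{9}
$$
Since $h$ is the projection of $G$ onto a symmetric convex set, the map $G\mapsto G-h$ is odd and $1$-Lipschitz. By Gaussian concentration, $v\mapsto\langle G-h,v\rangle$ is a centered process with subgaussian increments for the norm $\|\cdot\|$. The vectors $f-f_0$ have norm at most $r$. By Lemma 1(i), they can be covered by $\exp(Kd\,\ell(\delta))$ balls of radius $\delta$. Dudley's bound therefore gives
$$
\mathbb E\max_{f\in T_1}\langle G-h,f-f_0\rangle\le K\int_0^r\sqrt{d\,\ell(\delta)}\,d\delta\le Kr\sqrt{d\,\ell(r)}.\tag{10}
$$
Finally, $\langle h,g\rangle-q\|g\|^2/2\le\|h\|^2/(2q)\le1/2$ for every $g$. Combining this with (9) and (10), we obtain
$$
\mathbb E\Phi(W)\le\Gamma\sqrt d+5.
$$

*Step 2: the first $n_1$ points.* We use Maurey's sampling argument; see [4, Section 2.1]. Every $g\in\operatorname{conv}T_1$ is the mean of a random element of $T_1$. The average $\tilde g$ of $q$ independent copies satisfies $\mathbb E\Lambda(\tilde g)=\Lambda(g)$ and $\mathbb E\|\tilde g\|^2\le\|g\|^2+1/q$. Thus $\Phi$ decreases by at most $1/2$ if its maximum is restricted to averages of $q$ elements of $T_1$.

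There are at most $|T_1|^q$ such averages, all centered and bounded by $1$. Lemma 4 gives
$$
\mathbb E\Phi(\alpha_{n_1})\le\mathbb E\Phi(W)+\tfrac12+O\big(n^{-1/6}(n^{1/5}\log^2n)^{2/3}\big).
$$
The last term tends to zero, and so does the error in Lemma 3. Hence there is a realization $x_1,\dots,x_{n_1}$ of the sample whose empirical process $\alpha$ satisfies
$$
\Phi(\alpha)+\sup_{C\in\mathcal C}|\alpha(C)-\alpha(C^*)|\le\Gamma\sqrt d+6.\tag{11}
$$

*Step 3: the remaining $n_2$ points.* Let $g$ attain the maximum in $\Phi(\alpha)$. It is centered and bounded by $1$. The first-order condition gives
$$
\alpha(f)-q\langle g,f\rangle\le\alpha(g)-q\|g\|^2\le\Phi(\alpha),\qquad f\in T_1.
$$
Since $T_1$ is symmetric and $q\,\mathbb P(C\triangle C^*)\le qd/n_1\le1$, it follows from (11) that
$$
\Big|\alpha(C)-q\int_Cg\,d\mathbb P\Big|\le\Gamma\sqrt d+7\qquad\text{for all }C\in\mathcal C.\tag{12}
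$$
As $q\sqrt{n_1}\le n_2$, the formula
$$
d\mathbb P'=\Big(1-\frac{q\sqrt{n_1}}{n_2}\,g\Big)d\mathbb P
$$
defines a probability measure. By (3), there are points $x_{n_1+1},\dots,x_n$ whose discrepancy with respect to $(\mathcal C,\mathbb P')$ is at most $K\sqrt{d/n_2}$. For every $C\in\mathcal C$,
$$
\sum_{i=1}^n\mathbf 1_C(x_i)-n\mathbb P(C)
=\sqrt{n_1}\Big(\alpha(C)-q\int_Cg\,d\mathbb P\Big)+\Big(\sum_{i>n_1}\mathbf 1_C(x_i)-n_2\mathbb P'(C)\Big).
$$
By (12), the absolute value is at most $\sqrt n(\Gamma\sqrt d+7)+K\sqrt{dn_2}=(\Gamma+o(1))\sqrt{dn}$. ∎

## 7. Proofs of the theorems

*Proof of Theorem 2.* The upper bound for $D^{\rm ran}$ is (5). The lower bound follows from the last assertion of Lemma 5, since $\mathcal B^k$ has index at most $jk\le d$ and $\eta$ is arbitrary.

To estimate $\kappa$, let $\mathbb P$ be the standard Gaussian measure on $\mathbb R^d$. Consider the half-spaces $C_u=\{x:u\cdot x>0\}$, with $u$ in a countable dense subset of the unit sphere. They form a class of index at most $d$. The process $Y(u)=W(2\cdot\mathbf 1_{C_u}-1)$ has covariance $\zeta(u\cdot v)$, where $\zeta(t)=\frac2\pi\arcsin t$. By (2), $\mathbb E\sup Y\le2\kappa\sqrt d$.

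Let $\zeta_p$ be the Taylor polynomial of $\zeta$ of degree $p$. All Taylor coefficients of $\zeta$ are non-negative. Hence $Y$ is distributed as a process $Y_p$ with covariance $\zeta_p(u\cdot v)$ plus an independent centered process. By Jensen's inequality, $\mathbb E\sup Y_p\le2\kappa\sqrt d$.

We split the integral in Lemma 2 at $t_0=1/\sqrt2$; the same splitting occurs in [20]. We have $\zeta'(t)\ge4t/\pi$. So if $0<c<4/\pi$ and $p$ is large, then $E(t)=\zeta_p'(t)-ct$ is non-negative on $[0,t_0]$. For admissible $\chi$, integration by parts gives
$$
\zeta_p'(0)\chi(0)+\int_0^{t_0}(\zeta_p''-c)\chi\,dt=E(t_0)\chi(t_0)-\int_0^{t_0}E\chi'\,dt\ge0.
$$
Thus the functional in Lemma 2, for $\zeta_p$, is at least
$$
\frac12\int_0^{t_0}\Big(c\chi+\frac1\chi\Big)dt+\frac12\int_{t_0}^1\Big(\zeta_p''\chi+\frac1\chi\Big)dt
\ge t_0\sqrt c+\int_{t_0}^1\sqrt{\zeta_p''}\,dt.
$$
Let first $d\to\infty$, then $p\to\infty$, and then $c\to4/\pi$. Monotone convergence and the substitution $t=\cos s$ give
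$$
2\kappa\ge\sqrt{\frac2\pi}\Big(1+\int_0^{\pi/4}\sqrt{\cot s}\,ds\Big)
=\sqrt{\frac2\pi}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big),
$$
which is the stated bound. ∎

*Proof of Theorem 1.* (a) It suffices to show that $\liminf D^{\rm lin}/D^{\rm ran}\ge1$.

If $n\le d$, consider all subsets of size at most $d$ of a large finite set with the uniform measure. The support of any $n$-point rule belongs to this class and has weight $1$, while its measure can be made arbitrarily small. Hence $D^{\rm lin}(n,d)=D^{\rm ran}(n,d)=1$.

Passing to subsequences, we may therefore assume that $n\ge d$ and $n/d\to s\in[1,\infty]$. Fix $\eta\in(0,1)$, and take $j$, $\mathcal B$ and $k$ from Lemma 5. Let $\mathcal C$ be the class given by Lemma 7 for $\mathcal A=\mathcal B^k$. Since $d+1-jk\ge\eta d$, Lemma 6 shows that $\mathcal C$ induces at most
$$
27n^6\,2^{d+1}\rho^{\eta d}+(d+2)
$$
subsets on any set of $d+1$ points. Here $\rho<1$ is fixed and $\log n=o(d)$, so this number is eventually less than $2^{d+1}$. Thus $\mathcal C$ has index at most $d$, and
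$$
nD^{\rm lin}(n,d)\ge\mathbb EZ_n(\mathcal B^k)-3\ge\big((1-\eta)^2-o(1)\big)\,nD^{\rm ran}(n,d).
$$
Now let $\eta\to0$.

(b) By Proposition 1 and Theorem 2, the inequality holds with
$$
\theta(\beta)=\inf_{0<r\le1}\left(\exp\Big(-\frac\beta{K\ell(r)}\Big)+\frac K\kappa\,r\sqrt{\ell(r)}\right).
$$
For fixed $\beta$ and $r\to0$, the first term falls short of $1$ by an amount of order $1/\ell(r)$. The second term is $o(1/\ell(r))$. Hence $\theta(\beta)<1$. Letting first $\beta\to\infty$ and then $r\to0$ shows that $\theta(\beta)\to0$. ∎

*Proof of Theorem 3.* Fix $c>0$ and put $n=\lfloor cd\varepsilon^{-2}\rfloor$. By Theorem 2, $D^{\rm ran}(n,d)\sim\kappa\varepsilon/\sqrt c$. If $c>\kappa^2$, then eventually $D^{\rm opt}(n,d)<\varepsilon$, so $n^*(\varepsilon,d)\le n$. This proves the upper bound.

If $\log(1/\varepsilon)=o(d)$ and $c<\kappa^2$, then Theorem 1(a) gives $D^{\rm lin}(n,d)>\varepsilon$ for large $d$. Every set of at most $n$ points defines an $n$-point rule, so $n^*(\varepsilon,d)>n$. This proves the asymptotic formula.

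Otherwise there is a $\beta>0$ such that $\log(1/\varepsilon)\ge\beta d$ along a subsequence. Choose $c$ with $\theta(\beta)^2\kappa^2<c<\kappa^2$. Along this subsequence we eventually have $\log n\ge\beta d$, and Theorem 1(b) gives $D^{\rm opt}(n,d)<\varepsilon$. Hence $n^*(\varepsilon,d)\le cd\varepsilon^{-2}$, and the asymptotic formula fails. ∎
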